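\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title{Dimension-free delocalisation of one-dimensional marginals of product measures in Hilbert space and the outage of multi-antenna LTI channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The constant in the Ball--Nazarov delocalisation theorem for $\R^d$-valued random variables grows exponentially with $d$. We show that it can be taken equal to $1$, in every separable Hilbert space, once the radius is reduced by an absolute factor. Precisely, if the $X_k$ are independent and $X_k$ gives mass at most $p\le 1/2$ to every ball of radius $r_k$, then $\sum X_k$ gives mass at most $p$ to every ball of radius $c(\sum r_k^2)^{1/2}$. When each $r_k^2$ is a small fraction of the total, we find the exact threshold: a dimension-free bound $O(p)$ holds at radius $\kappa(\sum r_k^2)^{1/2}$ for $\kappa<e^{-1/2}$, and fails for $\kappa>e^{-1/2}$. We deduce outage and capacity bounds for linear time invariant (LTI) channels with independent taps known to the receiver, uniformly in the number of receive antennas.
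\end{abstract}

\begin{IEEEkeywords}
Delocalisation, L\'evy concentration function, entropy power inequality, LTI channels, outage.
\end{IEEEkeywords}

\section{\textbf{Introduction}}

Consider a discrete LTI channel with one transmit antenna and $d$ receive antennas. An input $\mathbf x\in\bC^N$ with $\E\|\mathbf x\|^2\le PN$ produces the output
\begin{equation}\label{channel}
\mathbf y[n]=\sum_{m=0}^{N-1}h_m\,\mathbf x[n-m \bmod N]+\omega[n],\qquad n=0,\dots,N-1,
\end{equation}
where $\omega$ is white complex Gaussian noise of unit variance per antenna. The taps $h_m$ are independent random vectors in $\bC^d$, known to the receiver. Their laws are arbitrary, so the antennas may be dependent in any way. Let $\mathcal C_N=N^{-1}\sup I(\mathbf x;(\mathbf y,h))$, the supremum being over inputs independent of the taps and the noise. All logarithms are natural.

For $d=1$ and taps with independent uniform phases, Bombar and Fish \cite{BF} bounded $\mathcal C_N$ from below by showing that the frequency response is unlikely to be small. We ask for a form of this principle that holds for all tap laws and does not deteriorate with $d$. Throughout, $\cH$ is a separable real Hilbert space, for instance $\R^d$ or $\bC^d$.

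\begin{mydef}
The concentration function and the dispersion of an $\cH$-valued random variable $X$ are
\[
C_r(X)=\sup_{z\in\cH}\Prob(\|X-z\|\le r),\qquad \rho_p(X)=\inf\{r\ge0: C_r(X)>p\},\quad 0<p<1.
\]
\end{mydef}

\begin{thm}\label{thm-channel}
There is an absolute constant $c>0$ with the following property. For the channel (\ref{channel}) with independent taps, put $\lambda_l=\sum_m h_me^{-2\pi i lm/N}$ and $\Gamma(p)=\sum_m\rho_p(h_m)^2$. Then for all $l$ and all $0<p\le1/2$,
\[
\Prob\big(\|\lambda_l\|^2<c^2\Gamma(p)\big)\le p,
\qquad\text{and}\qquad
\mathcal C_N\ge\int_0^{1/2}\log\big(1+c^2P\,\Gamma(u)\big)\,du .
\]
\end{thm}

The tool used in \cite{BF} is the theorem of Ball and Nazarov \cite{BN}: if $X_1,\dots,X_n$ are independent copies of an $\R^d$-valued $X$ and $\sum a_k^2=1$, then
\begin{equation}\label{BN}
C_\eps\Big(\sum a_kX_k\Big)\le A_d\,C_\eps(X)\qquad\text{for all }\eps>0 .
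\end{equation}
Melbourne, Tkocz and Wyczesany \cite[Corollary 9]{MTW}, extending the one-dimensional work of Bobkov and Chistyakov \cite{BC1}, proved an inequality that gives $A_d=128(6\sqrt e)^d$. Exponential growth is unavoidable, see Section \ref{sec-sharp}. Hence (\ref{BN}) is void unless $C_\eps(X)$ is exponentially small in $d$.

One may hope to compensate by using a smaller ball on the left. Comparing volumes does not achieve this, because the sum may have atoms, or a different effective dimension at each scale. Our two main theorems show that the compensation nevertheless takes place, and locate the radius at which it does.

\begin{thm}\label{thm-sharp}
For every $0<\kappa<e^{-1/2}$ there exist $A,\delta>0$, depending only on $\kappa$, such that the following holds. Let $X_1,\dots,X_n$ be independent $\cH$-valued random variables, and let $p,r_1,\dots,r_n>0$ satisfy $C_{r_k}(X_k)\le p$ for all $k$. Put $S=\sum X_k$ and $\sigma^2=\sum r_k^2$. If $\max_k r_k\le\delta\sigma$, then
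\[
C_{\kappa\sigma}(S)\le A\,p .
\]
For $\kappa>e^{-1/2}$, no pair $A,\delta$ works in all dimensions, even for identically distributed summands.
\end{thm}

At a smaller radius, the restriction on the $r_k$ and the factor $A$ can both be removed.

\begin{thm}\label{thm-noloss}
There are absolute constants $c,B>0$ such that the following holds. Let $X_1,\dots,X_n$ be independent $\cH$-valued random variables, $S=\sum X_k$, and $0<p\le1/2$. Then
\begin{equation}\label{EPI}
\rho_p(S)^2\ge c^2\sum_{k=1}^n\rho_p(X_k)^2 .
\end{equation}
More precisely, if $r_k>0$, $C_{r_k}(X_k)\le p$ for all $k$, and $\sigma^2=\sum r_k^2$, then $C_{c\sigma}(S)\le p$ and
\begin{equation}\label{Kesten}
C_R(S)\le B\,p\,\frac R\sigma\qquad\text{whenever}\quad \max_k r_k\le R\le c\sigma .
\end{equation}
\end{thm}

In the setting of (\ref{BN}) this reads $C_{c\eps}(\sum a_kX_k)\le C_\eps(X)$, provided that $C_\eps(X)\le1/2$. No densities or moments are assumed.

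\begin{remark}
For laws on $\R^d$ with densities bounded by $M_k$, letting $p\to0$ in (\ref{EPI}) bounds the density of $S$ by $c^{-d}(\sum M_k^{-2/d})^{-d/2}$. With $c=e^{-1/2}$ this is the entropy power inequality of order $\infty$ of Bobkov and Chistyakov \cite{BC2}; see \cite{MMX} for optimal constants, and \cite{RV,BF} for related density bounds. Thus (\ref{EPI}) is an entropy power inequality at every level $p\le1/2$. Theorem \ref{thm-sharp} says that the constant known for infinitesimal balls governs balls of all sizes.
\end{remark}

\begin{remark}
On the real line, (\ref{Kesten}) belongs to the family of inequalities of Kesten \cite{K} and Miroshnikov--Rogozin \cite{MR}. Hilbert space versions of the Kolmogorov--Rogozin and Kesten inequalities appear in \cite{Si,AM,An}, and asymptotically sharp bounds at a fixed radius and in a fixed dimension appear in \cite{JK}. The Kolmogorov--Rogozin bound lacks the factor $p$. In Kesten's bound this factor is the concentration of a summand at the radius $R$ of the sum. For (\ref{EPI}) it must be taken at the radius $r_k$, which may be smaller by a factor of order $\sqrt n$. To our knowledge, no dimension-free bound of this kind was known.
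\end{remark}

\section{\textbf{LTI discrete channels with several receive antennas}}

Apply the unitary discrete Fourier transform to (\ref{channel}). The noise remains white, and the channel splits into $N$ subcarriers,
\[
\widehat{\mathbf y}[l]=\lambda_l\,\widehat{\mathbf x}[l]+\widehat\omega[l],\qquad l=0,\dots,N-1 .
\]
With input power $P$ on each subcarrier, the $l$-th one has signal to noise ratio $P\|\lambda_l\|^2$ after the antennas are combined \cite{TV}. The first assertion of Theorem \ref{thm-channel} therefore bounds its outage probability. Independent complex Gaussian inputs of variance $P$ give \cite{T}
\begin{equation}\label{Telatar}
\mathcal C_N\ge\frac1N\sum_l\E\log\big(1+P\|\lambda_l\|^2\big).
\end{equation}

In the model of \cite{BF}, the tap $h_m$ is uniform on a circle of radius $\alpha_m$, so that $\Gamma(p)=\sin^2(\pi p)\sum\alpha_m^2$ for $p\le 1/2$. For $\sum\alpha_m^2=1$, Theorem \ref{thm-channel} recovers the positivity of the capacity proved there.

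\section{\textbf{On the outage and capacity of LTI channels with independent taps}}

\subsection{\textbf{Proof of Theorem \ref{thm-channel}}}

Multiplication by a unimodular scalar preserves $\rho_p$. Hence (\ref{EPI}) gives $\rho_p(\lambda_l)^2\ge c^2\Gamma(p)$ for $p\le1/2$. The quantile function $Q(p)=\inf\{r:\Prob(\|\lambda_l\|\le r)>p\}$ satisfies $Q(p)\ge\rho_p(\lambda_l)$ and $\Prob(\|\lambda_l\|<Q(p))\le p$. This proves the first assertion. The second follows from (\ref{Telatar}) and the identity
\[
\E\log(1+P\|\lambda_l\|^2)=\int_0^1\log(1+PQ(u)^2)\,du .
\]
\qed

\section{\textbf{On dimension-free delocalisation of one-dimensional marginals}}

\subsection{\textbf{Preliminaries}}\label{sec-prelim}

We first reduce to finite supports. Given $0<\eps<1$, round $X_k$ to a countable set with error at most $\eps r_k$, and condition on a finite subset of probability at least $1-\eps$. The resulting independent variables $X_k'$ satisfy
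\[
C_{(1-\eps)r_k}(X_k')\le \frac p{1-\eps},\qquad C_R(S)\le C_{R+\eps\sum r_k}\Big(\sum X_k'\Big)+n\eps .
\]
Letting $\eps\to0$, we see that it suffices to prove the bound of Theorem \ref{thm-sharp} for finitely supported laws and every $\kappa<e^{-1/2}$. Likewise, it suffices to prove (\ref{Kesten}) for finitely supported laws and $p\le3/4$, and then to halve $c$. So, except in Section \ref{sec-sharp}, all summands take finitely many values in some $\R^d$.

The letter $G$ denotes a standard Gaussian vector independent of everything else, and $D(\cdot\|\cdot)$ is relative entropy. If $X$ has law $\nu$, we write
\[
I_X(s)=I_\nu(s)=I(X;\sqrt s\,X+G).
\]
This function is nonnegative, nondecreasing, concave and differentiable for $s>0$ \cite{GSV}. We set $I_X(\infty)=H(X)$. The total correlation of $X_1,\dots,X_m$ is $T=\sum H(X_k)-H(X_1,\dots,X_m)$. If their joint law $\nu$ has marginals $\nu_k$, then
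\begin{equation}\label{chain}
D(\nu\|\mu_1\otimes\dots\otimes\mu_m)=T+\sum_kD(\nu_k\|\mu_k).
\end{equation}

The following five lemmata are proved in the appendices. The first converts lower bounds on information into delocalisation.

\begin{lemma}\label{lem-young}
Let $Y_1,\dots,Y_m$, $m\ge2$, be independent with laws $\mu_1,\dots,\mu_m$. Let $t>0$, and let $w_b>0$ satisfy $\sum w_b=1$. Then $C_R(\sum Y_b)\le\exp\big(R^2/(2t)-\sum_bJ_b\big)$, where
\[
J_b=\min_{\nu\ll\mu_b}\Big[w_b\,I_\nu\Big(\frac{1-w_b}{w_bt}\Big)+(1-w_b)D(\nu\|\mu_b)\Big].
\]
\end{lemma}

The second assigns to each point a level, which plays the role of a local dimension.

\begin{lemma}\label{lem-level}
Let $0<\eta\le1/10$ and $\Delta_j=(1+\eta)^j$. Let $\mu$ be a law giving mass at most $p$ to every closed ball of radius $r>0$. There is a function $\ell:\operatorname{supp}\mu\to\{0,1,2,\dots\}$ such that, for every $j$ and every law $\nu$ supported on $\{\ell=j\}$,
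\begin{align}
I_\nu(\Delta_j/r^2)&\ge\log\frac1p-2\eta\Delta_j-\frac2{\eta^2}\big(1+D(\nu\|\mu)\big),\label{value}\\
I_\nu'(\Delta_{j-1}/r^2)&\ge\frac{1-\eta}2\,r^2-\frac2{\eta^2}\,\frac{r^2}{\Delta_j}\big(1+D(\nu\|\mu)\big).\label{slope}
\end{align}
\end{lemma}

In the next two lemmata $X_1,\dots,X_m$ have an arbitrary joint law, with sum $Y$ and total correlation $T$.

\begin{lemma}\label{lem-epi}
If $\eta>0$, $\tau_k>0$ and $\tau=\sum\tau_k$, then
\[
I_Y\Big(\frac{1+\eta}\tau\Big)\ge\sum_k\frac{\tau_k}\tau\, I_{X_k}\Big(\frac1{\tau_k}\Big)-\Big(1+\frac1\eta\Big)T .
\]
\end{lemma}

\begin{lemma}\label{lem-gain}
Let $s>0$ and $F\subset\{1,\dots,m\}$. If the numbers $u_k>0$, $k\in F$, satisfy $\sum_{k\in F}u_k\le1/s$, then
\[
I_Y(es)-I_Y(s)\ge s\sum_{k\in F}I_{X_k}'\Big(\frac1{u_k}+es\Big)-T .
\]
\end{lemma}

The last lemma is a standard bound of Littlewood--Offord type.

\begin{lemma}\label{lem-LO}
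Let $\epsilon_k$ be independent symmetric signs. If $0<r_k\le R$ and $\|v_k\|\ge r_k/2$, then $C_R(\sum\epsilon_kv_k)\le5R(\sum r_k^2)^{-1/2}$.
\end{lemma}

\subsection{\textbf{Proof of Theorem \ref{thm-sharp}: the bound}}

The term $R^2/(2t)$ in Lemma \ref{lem-young} will be of the order of the local dimension, which is unbounded. To cancel it, we group the summands into blocks. Lemma \ref{lem-epi} shows that a block sum carries about $\log(1/p)$ nats. Lemma \ref{lem-gain} shows that its information keeps growing when the noise is reduced further, even if that of the individual summands has saturated. This growth pays for $R^2/(2t)$.

Normalise $\sigma=1$, and call $v(F)=\sum_{k\in F}r_k^2$ the weight of an index set $F$. Choose $0<\eta<1/14$ so that
\begin{equation}\label{eta}
e\kappa^2\,\frac{1+\eta}{1-\eta}\le1-14\eta,
\end{equation}
and put $K=5/\eta^2$, $\zeta=1/(6K)$ and $\delta^2=\eta^2\zeta$.
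\smallskip

\subsubsection{\textbf{Conditioning on the levels}}

Let $\mu_k$ be the law of $X_k$, and let $\ell_k$ be given by Lemma \ref{lem-level} with $r=r_k$. Write $\pi_k(j)=\mu_k(\ell_k=j)$. Condition on the values $j_k=\ell_k(X_k)$, and abbreviate $\pi_k=\pi_k(j_k)$. The summands remain independent, with laws $\mu_k^*=\mu_k(\cdot\mid\ell_k=j_k)$.

Let $j^*$ be the least $j$ for which $v(\{k:j_k\le j\})>\eta$. The set $L=\{k:j_k<j^*\}$ has $v(L)\le\eta$. Define
\[
\gamma_k=\max(\Delta_{j_k},\Delta_{j^*}),\qquad \tau_k=r_k^2/\gamma_k,\qquad\tau=\sum_k\tau_k .
\]
By the choice of $j^*$,
\begin{equation}\label{tau}
\frac\eta{\Delta_{j^*}}\le\tau\le\frac1{\Delta_{j^*}},\qquad
\frac{\tau_k}\tau\le\frac{r_k^2}\eta\min\Big(1,\frac{\Delta_{j^*}}{\Delta_{j_k}}\Big)\le\eta\zeta .
\end{equation}
Write $\tau(F)=\sum_{k\in F}\tau_k$. By (\ref{tau}) we can split the indices greedily into blocks $b$ with $w_b:=\tau(b)/\tau\in[\zeta,3\zeta]$. Then $\tau_k\le\eta\tau(b)$ for every $k$ and $b$.
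\smallskip

\subsubsection{\textbf{The information of one block}}

Fix a block $b$. In this step let $(X_k)_{k\in b}$ have any law $\nu$ with $D:=D(\nu\|\bigotimes_{k\in b}\mu_k^*)<\infty$. Let $Y=\sum_{k\in b}X_k$, and put
\[
s=\frac{1+\eta}{\tau(b)},\qquad \mathcal E=1+D+\sum_{k\in b}\frac{\tau_k}{\tau(b)}\log\frac1{\pi_k}.
\]
By (\ref{chain}), we have $T\le D$ and $D(\nu_k\|\mu_k)\le D+\log(1/\pi_k)$. Since $1/\tau_k\ge\Delta_{j_k}/r_k^2$ and $\tau_k\Delta_{j_k}\le r_k^2$, Lemma \ref{lem-epi} and (\ref{value}) give
\begin{equation}\label{first}
I_Y(s)\ge\log\frac1p-\frac{2\eta\, v(b)}{\tau(b)}-\Big(\frac2{\eta^2}+1+\frac1\eta\Big)\mathcal E .
\end{equation}

Next, discard indices from $b$ in increasing order of $\gamma_k$, until the discarded $\tau_k$ add up to at least $5\eta\tau(b)$. They then add up to at most $6\eta\tau(b)$. As $r_k^2=\gamma_k\tau_k$ and we discarded the smallest $\gamma_k$, the discarded weight is at most $6\eta v(b)$. Discard also the indices in $L$. The remaining set $F$ satisfies
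\[
\tau(F)\le(1-5\eta)\tau(b),\qquad v(F)\ge(1-6\eta)v(b)-v(b\cap L).
\]
For $k\in F$ let $u_k=\tau_k/(1-4\eta)$. Then $\sum_Fu_k\le1/s$. Moreover $es\tau_k\le e(1+\eta)\eta\le3\eta$ and $\gamma_k=\Delta_{j_k}$, so that
\[
\frac1{u_k}+es\le\frac{1-\eta}{\tau_k}\le\frac{\Delta_{j_k-1}}{r_k^2}.
\]
The derivatives $I'_{X_k}$ are nonnegative and nonincreasing, and $s\ge1/\tau(b)$. Hence Lemma \ref{lem-gain} and (\ref{slope}) yield
\[
I_Y(es)-I_Y(s)\ge\frac{(1-\eta)v(F)}{2\tau(b)}-\Big(\frac2{\eta^2}+1\Big)\mathcal E .
\]
Adding (\ref{first}), we obtain
\begin{equation}\label{block}
I_Y(es)\ge\log\frac1p+\frac{(1-11\eta)v(b)-v(b\cap L)}{2\tau(b)}-K\mathcal E .
\end{equation}

\subsubsection{\textbf{Adding the blocks}}

Apply Lemma \ref{lem-young} to the block sums under $\bigotimes\mu_k^*$, with $R=\kappa$ and
\[
t=\frac{(1-\eta)\tau}{e(1+\eta)} .
\]
Since $w_b\le\eta$, we have $(1-w_b)/(w_bt)\ge e(1+\eta)/\tau(b)$. Every law competing in $J_b$ is the image of a law on the block with the same relative entropy: compose its density with the sum map. So (\ref{block}) applies to it. The term $-w_bKD$ is absorbed by $(1-w_b)D$, because $w_bK\le1/2\le1-w_b$. Summing over the blocks,
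\[
\sum_bJ_b\ge\log\frac1p+\frac{1-12\eta}{2\tau}-K-K\sum_k\frac{\tau_k}\tau\log\frac1{\pi_k}.
\]
By (\ref{eta}), $\kappa^2/(2t)\le(1-14\eta)/(2\tau)$. Define
\[
\alpha_k(i,j)=\frac{Kr_k^2}\eta\min\Big(1,\frac{\Delta_i}{\Delta_j}\Big)<1 .
\]
Using (\ref{tau}), we conclude that for every $z$,
\begin{equation}\label{conditional}
\Prob\big(\|S-z\|\le\kappa\mid j_1,\dots,j_n\big)\le p\,e^{K-\eta\Delta_{j^*}}\prod_k\pi_k(j_k)^{-\alpha_k(j^*,j_k)} .
\end{equation}

\subsubsection{\textbf{Removing the conditioning}}

The right side of (\ref{conditional}) is at most the sum, over all $i\ge0$, of the same expression with $i$ in place of $j^*$. For fixed $i$ the factors are independent. The inequality $\pi^{1-\alpha}\le(1-\alpha)\pi+\alpha$ gives
\[
\sum_j\pi_k(j)^{1-\alpha_k(i,j)}\le1+\sum_{j\ge0}\alpha_k(i,j)=1+\frac{Kr_k^2}\eta\Big(i+1+\frac1\eta\Big).
\]
Taking expectations and recalling that $\sum r_k^2=1$, we arrive at
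\[
\Prob(\|S-z\|\le\kappa)\le p\,e^K\sum_{i\ge0}\exp\Big(-\eta(1+\eta)^i+\frac K\eta\Big(i+1+\frac1\eta\Big)\Big).
\]
The series converges, and its sum depends only on $\eta$. \qed

\subsection{\textbf{Proof of Theorem \ref{thm-sharp}: sharpness}}\label{sec-sharp}

We use the example that is extremal for densities, cf.\ \cite{MMX}. Suppose that $A,\delta$ work for $\kappa$ in $\R^d$. Let the $X_k$ be uniform on the unit ball, with $r_k=\eps<1$ and $p=\eps^d$. As $n\to\infty$, the vector $S/\sqrt n$ converges in law to $G/\sqrt{d+2}$. Hence $\Prob(\|G\|\le\kappa\eps\sqrt{d+2})\le A\eps^d$. Letting $\eps\to0$ gives
\[
A\ge\kappa^d\,\frac{(1+d/2)^{d/2}}{(d/2)!},
\]
with the factorial interpreted through the gamma function. The $d$-th root of the right side tends to $\kappa\sqrt e$. Thus $A$ grows exponentially with $d$ whenever $\kappa>e^{-1/2}$, and in particular for $\kappa=1$. \qed

\subsection{\textbf{Proof of Theorem \ref{thm-noloss}}}

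Adding an independent summand never increases $C_r$. Take $A\ge1$ and $\delta$ from Theorem \ref{thm-sharp} with $\kappa=1/2$, and let $c_1=\min(\delta,1/2)$. If some $r_k$ exceeds $\delta\sigma$, then $C_{c_1\sigma}(S)\le C_{r_k}(X_k)$. So, for arbitrary radii and arbitrary $p$,
\begin{equation}\label{crude}
C_{r_k}(X_k)\le p\ \text{ for all }k\quad\Longrightarrow\quad C_{c_1\sigma}(S)\le Ap .
\end{equation}
We prove (\ref{Kesten}) for $\sigma=1$, $p\le3/4$ and $\max r_k\le R\le c_1/60$. Some of the summands will supply the factor $p$ through (\ref{crude}). The others will supply the factor $R$ through the classical decomposition into two-point laws. Implied constants are absolute.
\smallskip

\subsubsection{\textbf{Pairings}}

For $j\ge0$, a $j$-pairing of $\mu_k$ is a measure dominated by $\mu_k$ that is a nonnegative combination of measures $\delta_x+\delta_y$ with $r_k<\|x-y\|\le2^jr_k$. Let $M_k(j)$ be the largest mass of a $j$-pairing. It is nondecreasing in $j$, and $M_k(0)=0$.

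After a $j$-pairing of largest mass is subtracted from $\mu_k$, no two atoms of the remainder are at a distance in $(r_k,2^jr_k]$. Therefore the remainder gives mass at most $p$ to every ball of radius $2^{j-1}r_k$. In particular $M_k(j)\ge1-p\ge1/4$ for large $j$. Let $n_k\ge1$ be the least $j$ with $M_k(j)\ge1/4$.

Ordering the indices by $n_k$, we find an integer $j\ge1$ and a partition into sets $F,F'$, each of weight at least $1/3$, with $n_k\ge j$ on $F$ and $n_k\le j$ on $F'$. We write $\mu_k=\frac14\mu_k^++\frac34\mu_k^-$, with probability measures chosen as follows.
\begin{itemize}
\item For $k\in F$, $\mu_k^+$ is the normalised remainder of a $(j-1)$-pairing of largest mass. Then $\mu_k^\pm\le\frac43\mu_k$, and $\mu_k^+$ gives mass at most $4p/3$ to balls of radius $2^{j-2}r_k$.
\item For $k\in F'$, $\mu_k^+$ is a normalised $j$-pairing of largest mass. It is a mixture of laws of variables $z_k+\epsilon_kv_k$ with $r_k/2<\|v_k\|\le2^{j-1}r_k$.
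\end{itemize}
Mark each index independently with probability $1/4$. Sample $X_k$ from $\mu_k^+$ if $k$ is marked, and from $\mu_k^-$ otherwise. Condition on the marks, on the vectors $z_k,v_k$, and on the unmarked $X_k$ with $k\in F'$. By (\ref{crude}), the sum $U=\sum_{k\in F}X_k$ always satisfies $C_R(U)\le2Ap$.

The marked weight in each of $F,F'$ has mean at least $1/12$ and variance at most $R^2$. So both marked weights are at least $1/25$, outside an event of probability $O(R^2)$. That event contributes $O(pR^2)$ to $C_R(S)$. Outside it, (\ref{crude}) applied to the marked part of $F$ gives
\[
C_\varrho(U)\le2Ap,\qquad\text{where }\varrho=c_12^j/20\ge2R .
\]

\subsubsection{\textbf{Choosing a short sum of signs}}

Let $\sigma_i=2^{-i}c_1/30$, and let $m\ge1$ be the largest integer with $\sigma_m\ge R$. Among the marked indices of $F'$, choose disjoint sets $F_1,\dots,F_m$ with $\sigma_i^2\le v(F_i)\le2\sigma_i^2$. This is possible because $r_k\le\sigma_m$ and $\sum2\sigma_i^2<1/25$. Put $Y_i=\sum_{k\in F_i}\epsilon_kv_k$. Chebyshev's inequality and Lemma \ref{lem-LO} give
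\[
\Prob(\|Y_i\|>\varrho/2)\le\frac{4^{j-1}\cdot2\sigma_1^2}{(\varrho/2)^2}<\frac14,\qquad C_R(Y_i)\le\frac{5R}{\sigma_i}.
\]
If $\|U+Y_i-z\|\le R$ and $\|Y_i\|\le\varrho/2$, then $\|U-z\|\le\varrho$. Conditioning on $U$, we see that the first two events hold together with probability at most $C_\varrho(U)C_R(Y_i)$.

Now split according to the first $i$ with $\|Y_i\|\le\varrho/2$, if there is one. By independence, the conditional probability that $S$ lies in a given ball of radius $R$ is at most
\[
\sum_{i=1}^m4^{1-i}\cdot2Ap\cdot\frac{5R}{\sigma_i}+4^{-m}\cdot2Ap=O(pR).
\]
This proves (\ref{Kesten}).

Finally, decrease $c$ so that $Bc\le1$. If $\max r_k>c\sigma$, the bound $C_{c\sigma}(S)\le p$ is immediate. Otherwise it follows from (\ref{Kesten}) with $R=c\sigma$. Omitting the summands with $\rho_p(X_k)=0$ and letting $r_k\uparrow\rho_p(X_k)$ gives (\ref{EPI}). \qed

\section{\textbf{Concluding Remarks}}

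\begin{itemize}
\item The norm matters. In $\ell_q$ with $2<q<\infty$, let the $X_k$ be uniform on $M$ basis vectors. Then $C_{1/2}(X_k)=1/M$, while $\|S\|=n^{1/q}=o(\sqrt n)$ with probability tending to $1$ as $M\to\infty$. So (\ref{crude}) fails there. We do not know whether it holds in every space of cotype $2$.

\item The phenomenon does not extend to marginals of high rank. For the same variables in $\ell_2$, the vector $(X_1,\dots,X_m)$ lies in a fixed ball of radius $\sqrt2$ with probability at least $M^{1-m}$. Hence, for large $m$, the bound $(Ap)^m$ of \cite{RV} at a radius of order $\sqrt m$ has no analogue that is uniform in the dimension of the summands.

\item We have not settled the endpoint $\kappa=e^{-1/2}$, nor whether the condition $\max r_k\le\delta\sigma$ can be dropped for every $\kappa<e^{-1/2}$. The constants $A$, $B$ and $c$ are effective, but they are far too poor for numerical use.
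\end{itemize}

\appendices

\section{Proof of Lemmata \ref{lem-level} and \ref{lem-young}}\label{appA}

Let $\mu$ be a finitely supported law. Denote by $P_{\mu,s}$ the law of $\sqrt sX+G$ when $X\sim\mu$, and by $m_s(\cdot)$ the posterior mean of $X$ given this observation. For $x\in\operatorname{supp}\mu$ put
\[
f_{x,s}(\xi)=\int e^{\sqrt s\langle\xi,y-x\rangle-s\|y-x\|^2/2}\,d\mu(y),\qquad \iota(x,s)=-\E\log f_{x,s}(G).
\]
Thus $f_{x,s}(\xi)$ is the density $dP_{\mu,s}/dP_{\delta_x,s}$ at the point $\sqrt sx+\xi$, and
\[
0\le\iota(x,s)=D(P_{\delta_x,s}\|P_{\mu,s})\le-\log\mu(\{x\}).
\]
For $\nu\ll\mu$ we have $\int\iota(x,s)\,d\nu(x)=I_\nu(s)+D(P_{\nu,s}\|P_{\mu,s})$. By data processing,
\begin{equation}\label{compare}
I_\nu(s)\le\int\iota(x,s)\,d\nu(x)\le I_\nu(s)+D(\nu\|\mu).
\end{equation}
Differentiation and Gaussian integration by parts give
\begin{equation}\label{deriv}
\nabla\log f_{x,s}(\xi)=\sqrt s\,\big(m_s(\sqrt sx+\xi)-x\big),\qquad
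\partial_s\iota(x,s)=\tfrac12\E\|m_s(\sqrt sx+G)-x\|^2 .
\end{equation}
The second identity is a case of Verd\'u's formula for mismatched estimation \cite{V}.

\begin{proof}[Proof of Lemma \ref{lem-level}]
By scaling we may take $r=1$. Let $\ell(x)$ be the least $j\ge0$ with
\[
\iota(x,\Delta_{j+1})-\iota(x,\Delta_j)\le\frac{1-\eta}2(\Delta_{j+1}-\Delta_j).
\]
It exists because $\iota(x,\cdot)$ is bounded. If $j=0$, the right side of (\ref{slope}) is negative. If $j\ge1$, then concavity, (\ref{compare}) and the minimality of $\ell$ give
\[
I_\nu'(\Delta_{j-1})\ge\frac{I_\nu(\Delta_j)-I_\nu(\Delta_{j-1})}{\Delta_j-\Delta_{j-1}}\ge\frac{1-\eta}2-\frac{D(\nu\|\mu)}{\eta\Delta_{j-1}},
\]
which implies (\ref{slope}).

For (\ref{value}), let $\psi(x,s)=P_{\mu,s}(\|m_s-x\|\le1)$. By Fubini's theorem and the hypothesis on $\mu$,
\begin{equation}\label{psi}
\int\psi(x,s)\,d\mu(x)\le p\qquad\text{for every }s .
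\end{equation}
Fix $x$ with $\ell(x)=j$. By (\ref{deriv}) and Markov's inequality, a proportion at least $\eta/2$ of the points $s\in[\Delta_j,\Delta_{j+1}]$ satisfy $\E\|m_s(\sqrt sx+G)-x\|^2\le1-\eta/2$.

For such $s$, the event $\Omega=\{\|m_s(\sqrt sx+G)-x\|\le1\}$ has probability at least $\eta/2$. By (\ref{deriv}) and the Gaussian Poincar\'e inequality, $\log f_{x,s}(G)$ has variance at most $s$. It therefore falls below $-\iota(x,s)-2\sqrt{s/\eta}$ with probability at most $\eta/4$. Consequently
\[
\psi(x,s)=\E[f_{x,s}(G)\mathbf 1_\Omega]\ge\frac\eta4\,e^{-\iota(x,s)-2\sqrt{s/\eta}}\ge\frac\eta4\,e^{-\iota(x,\Delta_j)-2\eta\Delta_j-\eta^{-2}} .
\]
In the last step we used $\iota(x,s)\le\iota(x,\Delta_j)+\eta\Delta_j/2$ and $2\sqrt{s/\eta}\le\eta s+\eta^{-2}$. Averaging (\ref{psi}) over $s\in[\Delta_j,\Delta_{j+1}]$ now gives
\[
Z:=\int_{\{\ell=j\}}e^{-\iota(x,\Delta_j)}\,d\mu(x)\le\frac8{\eta^2}\,e^{2\eta\Delta_j+\eta^{-2}}\,p .
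\]
By the Gibbs variational principle, $\int\iota(x,\Delta_j)\,d\nu(x)\ge-\log Z-D(\nu\|\mu)$. Together with (\ref{compare}) and $\log(8/\eta^2)\le\eta^{-2}$, this proves (\ref{value}).
\end{proof}

We shall use the geometric Brascamp--Lieb inequality, in its functional \cite{Ba} and entropic \cite{CC} forms. Let $E$ be a Euclidean space with standard Gaussian vector $G_E$. Suppose that linear maps $\Pi_k:E\to\R^d$ and numbers $c_k>0$ satisfy $\Pi_k\Pi_k^*=\mathrm{Id}$ and $\sum c_k\Pi_k^*\Pi_k=\mathrm{Id}_E$. Then, for nonnegative functions $g_k$ and a finitely supported $E$-valued $V$,
\begin{equation}\label{BL}
\E\prod_kg_k(\Pi_kG_E)^{c_k}\le\prod_k\big(\E g_k(G)\big)^{c_k},\qquad I(V;V+G_E)\le\sum_kc_kI_{\Pi_kV}(1).
\end{equation}
The second inequality is $h(W)\le\sum c_kh(\Pi_kW)$ for the differential entropy of $W=V+G_E$. The entropies of the noise cancel, because $d\sum c_k=\dim E$.

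We only need the case corresponding to the sharp Young inequality. Given $w_k\in(0,1)$ with sum $1$, it is
\begin{equation}\label{hyperplane}
E=\Big\{(\xi_k)_k:\ \xi_k\in\R^d,\ \sum\sqrt{w_k}\,\xi_k=0\Big\},\qquad\Pi_k\xi=\frac{\xi_k}{\sqrt{1-w_k}},\qquad c_k=1-w_k .
\end{equation}

We also use the dual form of Talagrand's transport inequality \cite{BG}: for every Lipschitz $\phi$,
\begin{equation}\label{infconv}
\E\exp\Big(\inf_u\big[\phi(G+u)+\|u\|^2/2\big]\Big)\le e^{\E\phi(G)} .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem-young}]
The $J_b$ are invariant under translations of the $Y_b$. By Markov's inequality it thus suffices to prove $\E\exp(-\|\sum Y_b\|^2/(2t))\le\exp(-\sum J_b)$.

Let $V_b=Y_b/\sqrt{w_bt}$, $q_b=1/(1-w_b)$ and $\Phi_b(\xi)=\E e^{\langle\xi,V_b\rangle-\|V_b\|^2/2}$. The squared distance from $(V_b)_b$ to the space $E$ in (\ref{hyperplane}) is $\|\sum Y_b\|^2/t$. Integrating first over $G_E$, and then using (\ref{BL}), we get
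\[
\E e^{-\|\sum Y_b\|^2/(2t)}=\E\prod_b\Phi_b\big((G_E)_b\big)\le\prod_b\Big(\E\,\Phi_b(G/\sqrt{q_b})^{q_b}\Big)^{1/q_b}.
\]

Fix $b$ and drop the index. Let $\mu$ now be the law of $V$, with the associated $f$ and $\iota$. We have $\Phi(\xi+x)=e^{\langle\xi,x\rangle+\|x\|^2/2}f_{x,1}(\xi)$. Write one factor $\Phi$ as an integral over $x$, and shift $G$ by $\sqrt q\,x$. The exponential factors cancel, leaving
\[
\E\,\Phi(G/\sqrt q)^q=\int\E f_{x,1}(G/\sqrt q)^{q-1}\,d\mu(x).
\]
For all $u$ and $y$,
\[
\frac{\langle u,y-x\rangle}{\sqrt q}+\frac{\|u\|^2}{2(q-1)}\ge-\frac{q-1}{2q}\|y-x\|^2 .
\]
It follows that $f_{x,1}(G/\sqrt q)^{q-1}\le f_{x,1/q}(G+u)^{q-1}e^{\|u\|^2/2}$ for every $u$. Applying (\ref{infconv}) to $\phi=(q-1)\log f_{x,1/q}$, we obtain
\begin{align*}
\frac1q\log\E\,\Phi(G/\sqrt q)^q&\le\frac1q\log\int e^{-(q-1)\iota(x,1/q)}\,d\mu(x)\\
&=-\min_{\nu\ll\mu}\Big[w\int\iota(x,1-w)\,d\nu(x)+(1-w)D(\nu\|\mu)\Big].
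\end{align*}
By (\ref{compare}) and rescaling from $V_b$ to $Y_b$, the last expression is at most $-J_b$.
\end{proof}

\section{Proof of Lemmata \ref{lem-epi} and \ref{lem-gain}}

For independent variables, Lemma \ref{lem-epi} follows from the entropy power inequality applied to noisy copies of the $X_k$. Entropy power inequalities for dependent variables can be found in \cite{AC,MMR}. The forms needed here come from the successive cancellation argument familiar from multi-antenna receivers \cite{TV}.

Let $u_0>0$ and $u_1,\dots,u_m\ge0$. With independent standard Gaussian vectors $G_k$, put $W_0=Y+\sqrt{u_0}G_0$ and $W_k=X_k+\sqrt{u_k}G_k$. Write $X=(X_1,\dots,X_m)$ and $W=(W_1,\dots,W_m)$. We claim that
\begin{equation}\label{SIC}
I(X;W_0,W)\ge\sum_{k=1}^mI_{X_k}\Big(\frac1{u_k}+\beta_k\Big)-T,\qquad\beta_k=\Big(u_0+\sum_{l>k}u_l\Big)^{-1}.
\end{equation}
Indeed, by the chain rule the left side equals $\sum_kI(X_k;W_0,W,X_1,\dots,X_{k-1})-T$. The data in the $k$-th term determine both $W_k$ and $W_0-\sum_{l<k}X_l-\sum_{l>k}W_l$. These are two observations of $X_k$ with independent Gaussian noises, of variances $u_k$ and $1/\beta_k$. Together they carry information $I_{X_k}(1/u_k+\beta_k)$, which proves (\ref{SIC}).

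\begin{proof}[Proof of Lemma \ref{lem-epi}]
Take $u_k=\tau_k$ for $k\ge1$ and $u_0=\tau/\eta$. Put $u=u_0+\tau$ and $X_0=-Y$. The vector $V=(X_k/\sqrt{u_k})_{k=0}^m$ lies in the space (\ref{hyperplane}) with $w_k=u_k/u$. Noise orthogonal to this space carries no information. So (\ref{BL}) gives
\[
I(X;W_0,W)\le\sum_{k=0}^m\Big(1-\frac{u_k}u\Big)I_{X_k}\Big(\frac1{u_k}+\frac1{u-u_k}\Big).
\]
The term with $k=0$ is $(\tau/u)I_Y((1+\eta)/\tau)$. Since $\beta_k\ge1/(u-u_k)$, comparison with (\ref{SIC}) yields
\[
\frac\tau u\,I_Y\Big(\frac{1+\eta}\tau\Big)\ge\sum_{k=1}^m\frac{\tau_k}u\,I_{X_k}\Big(\frac1{\tau_k}+\frac1{u-\tau_k}\Big)-T .
\]
Multiply by $u/\tau=1+1/\eta$ and use the monotonicity of $I_{X_k}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-gain}]
Take $u_k=0$ for $k\notin F$, and $u_0=1/((e-1)s)$. Let $\widetilde Y$ be $\sum_{k\ge1}W_k$ plus independent Gaussian noise of variance $1/s-\sum_Fu_k$. Then $\widetilde Y$ is an observation of $Y$ with noise variance $1/s$, and $h(W_0|\widetilde Y)\ge h(W_0|W)$. Therefore
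\[
I_Y(es)-I_Y(s)=I(Y;W_0\,|\,\widetilde Y)\ge I(X;W_0\,|\,W)=I(X;W_0,W)-I(X;W).
\]
The noises are independent, so $I(X;W)\le\sum_kI_{X_k}(1/u_k)$. By (\ref{SIC}), concavity and $\beta_k\le es$,
\[
I_Y(es)-I_Y(s)\ge\sum_{k\in F}\beta_k\,I'_{X_k}\Big(\frac1{u_k}+es\Big)-T .
\]
This holds for every ordering of the indices. Order them by independent labels, uniform on $[0,1]$. Given that $k$ has label $1-a$, the expected sum of the $u_l$ that come after $k$ is at most $a/s$. By Jensen's inequality,
\[
\E\beta_k\ge\int_0^1\frac{da}{u_0+a/s}=s\log\Big(1+\frac1{su_0}\Big)=s .
\]
Averaging over the ordering completes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem-LO}}

\begin{proof}
We follow Esseen's method \cite{E}; compare \cite{Si}. Let $\sigma^2=\sum r_k^2$ and $\theta_k=r_k^2/\sigma^2$. The identity $e^{-\|y\|^2/2}=\E e^{i\langle G,y\rangle}$ and H\"older's inequality give
\[
C_R\Big(\sum\epsilon_kv_k\Big)\le\sqrt e\;\E\prod_k\Big|\cos\frac{\langle G,v_k\rangle}R\Big|\le\sqrt e\prod_k\Big(\E|\cos(a_kg)|^{1/\theta_k}\Big)^{\theta_k},
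\]
where $g$ is a standard normal variable and $a_k=\|v_k\|/R\ge r_k/(2R)$. By unimodality, the density of $a_kg$ modulo $\pi$ is at most $1/\pi+1/(a_k\sqrt{2\pi})$. Also $\cos x\le e^{-x^2/2}$ on $[-\pi/2,\pi/2]$. Hence
\[
\E|\cos(a_kg)|^{1/\theta_k}\le\Big(1+\frac1{a_k}\Big)\sqrt{\theta_k}\le\frac{3R}\sigma .
\]
It remains to note that $3\sqrt e<5$.
\end{proof}

\end{document}
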